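# How Many Channels Does an Irregular Cellular Learning Automaton Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— In channel assignment, each cell of an irregular cellular learning automaton (ICLA) selects one of $m$ channels and is penalized when a neighbor selects the same one. We ask how many channels are needed for collisions to stop within expected time polynomial in $1/a$, when the cells start from uniform probabilities and synchronously use the linear reward-penalty scheme with learning rate $a$. For every fixed connected graph, we determine the order of this number as $a\to0$. It is $2$ for a single edge, $\Theta(a^{-1/3})$ for every larger bipartite graph, and $\Theta(a^{-1/2})$ for every graph with an odd cycle. We also show that, for every $0<a<1$ and every graph with $n$ cells and maximum degree $\nu$, any $m\ge1+16\nu/\sqrt a$ ends the collisions in $O(a^{-3/2}\log(n/a))$ expected steps. On large complete graphs, with $a$ an inverse power of $n$, this number of channels is optimal for polynomial time up to a logarithmic factor.**

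***Index Terms*— Irregular cellular learning automata, Channel assignment, Linear reward-penalty scheme, Learning rate, Metastability.**

## I. Introduction

A learning automaton (LA) keeps a probability vector over its actions, samples an action, and adjusts the vector according to the response it receives [2]. A cellular learning automaton (CLA) places such automata on a lattice and lets neighboring actions determine the responses [3]. Channel assignment was one of its early applications [4]. Esnaashari and Meybodi [1] replaced the lattice by an arbitrary graph, obtaining the irregular CLA (ICLA). They studied it under the linear reward-penalty scheme $L_{RP}$ through an ordinary differential equation (ODE). Their analysis assumes that every action always has a positive chance of being penalized, and they caution that it needs a small enough learning rate.

Channel assignment tests both conditions. Penalties vanish at a proper coloring, so a proper coloring is absorbing. Yet on every connected graph with at least three cells, the pure-chance configuration, in which all channels are equally likely, is a locally stable equilibrium of the ODE (see Appendix D). According to the ODE, an ICLA started there never reduces its collision rate. Any progress must come from the sampling noise that the ODE discards.

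In this paper, we determine when that noise is sufficient. For a fixed connected graph with at least three cells, as the learning rate $a$ tends to zero, the number of channels needed for polynomial settling time has order $a^{-1/3}$ if the graph is bipartite and $a^{-1/2}$ otherwise. Equivalently, with $m$ channels, a "small" learning rate means $a\ll m^{-3}$ in the first case and $a\ll m^{-2}$ in the second. No other feature of the graph affects the exponent. Even a path on three cells needs an unbounded number of channels.

The closest earlier results concern other algorithms that use the same one-bit feedback. Communication-free learning [5], [6] finds a proper coloring whenever one exists, with a time bound exponential in the number $n$ of cells. Checco and Leith [7] modified it to obtain time $O(\log n)$ with $\nu+1$ colors, for bounded maximum degree $\nu$. Bertschinger et al. [8] found the optimal running time of sequential random recoloring with $\nu+1$ colors, and showed that its parallel version takes exponential time on complete graphs. In these algorithms, one success makes a cell repeat its channel with probability one. Under $L_{RP}$, a success moves only a fraction $a$ of the probability, and those analyses do not apply. We know of no earlier result that gives the required number of channels as a function of this learning rate.

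Section II recalls the model, and Section III defines the settling time. Section IV gives the upper bounds, the lower bounds and the main theorem. Section V treats complete graphs as a case study, and Section VI concludes. The longer proofs are in the appendices.

## II. ICLA with the Collision Rule

### A. The Model

Let $G$ be a graph with $n$ cells and a nonempty edge set $\mathcal E$. We write $j\sim i$ for adjacency, $\nu_i$ for the degree of cell $i$, and $\nu=\max_i\nu_i$. Each cell holds a probability vector $p_i=(p_{i1},\dots,p_{im})$ over $m\ge2$ channels.

**Definition 1.** At each step $k=0,1,\dots$, the cells independently draw channels $\alpha_i$ from their vectors $p_i$. An edge $\{i,j\}$ has a *collision* if $\alpha_i=\alpha_j$. The *collision rule* sets $\beta_i=1$ if some edge at $i$ has a collision, and $\beta_i=0$ otherwise.

Let $0<a<1$, $b=1-a$, and $X_{ir}=\mathbf 1\{\alpha_i=r,\ \beta_i=0\}$. The $L_{RP}$ scheme, with reward and penalty parameters both equal to $a$, is

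$$p_i'=bp_i+aY_i,\qquad Y_{ir}=X_{ir}+\frac{\beta_i\mathbf 1\{\alpha_i\ne r\}}{m-1}.\tag{1}$$

Each $Y_i$ is a probability vector. As in [1], the *pure-chance configuration* $p^{pc}$ has $p_{ir}=1/m$ for all $i,r$.

### B. Notation

A prime denotes the value at the next step, and $\Delta W=W'-W$. The symbol $\mathrm E_k$ denotes expectation given the history before the draws of step $k$. The average over channels is $\langle x\rangle=m^{-1}\sum_rx_r$, and $\sigma_r=\sum_ip_{ir}$ is the total probability on channel $r$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $G$ unless stated otherwise.

## III. Evolution of the ICLA

The average penalties of [1] are

$$d_{ir}=1-\prod_{j\sim i}(1-p_{jr}),\qquad D_i=\sum_rp_{ir}d_{ir}=\mathrm E_k\beta_i,\qquad D=\sum_iD_i.$$

The expected number of collisions in one step is $\Phi=\sum_{\{i,j\}\in\mathcal E}p_i\cdot p_j$. Since $\max_{j\sim i}p_{jr}\le d_{ir}\le\sum_{j\sim i}p_{jr}$, we have $2\Phi/\nu\le D\le2\Phi$.

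**Definition 2.** The *settling time* $T\in\{0,1,\dots,\infty\}$ is the least $k$ such that no collision occurs at step $k$ or later.

**Definition 3.** The *channel number* $m_A(G,a)$ is the least $m\ge2$ for which the ICLA started at $p^{pc}$ satisfies $\mathrm ET\le a^{-A}$.

**Lemma 1.** We have $|\Delta p_{ir}|\le a$, $\sum_r|\Delta p_{ir}|\le2a$, and

$$\mathrm E_k\Delta p_{ir}=\frac a{m-1}(D_i-mp_{ir}d_{ir}),\qquad \mathrm E_k(\Delta p_{ir})^2\le a^2\Big(2p_{ir}+\frac{4D_i}{m^2}\Big).\tag{2}$$

Let $\hat p_{ir}=bp_{ir}+aX_{ir}$, so that $\hat p_{ir}\le p'_{ir}$. Then

$$\mathrm E_k[\hat p_{ir}\hat p_{jr}]=p_{ir}p_{jr}\big(1-a^2-ab(d_{ir}+d_{jr})\big)\quad\text{for }i\sim j,\tag{3}$$

$$\mathrm E_k\sum_{\{i,j\}\in\mathcal E}(p_i'\cdot p_j'-\hat p_i\cdot\hat p_j)\le\frac{a\nu D}{m-1}.\tag{4}$$

***Proof:*** The first claims follow from $\Delta p_i=a(Y_i-p_i)$, $\mathrm E_kX_{ir}=p_{ir}(1-d_{ir})$ and $(Y_{ir}-p_{ir})^2\le Y_{ir}^2+p_{ir}^2$. Equation (3) holds because $X_{ir}X_{jr}=0$ for adjacent cells. Finally, $p'_{ir}-\hat p_{ir}\le a\beta_i/(m-1)$, so each summand in (4) is at most $a(\beta_i+\beta_j)/(m-1)$. ■

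**Lemma 2.** If $\sum_k\mathrm E\Phi(k)\le B$, then $\mathrm ET\le(1+B)\,a^{-2}\big(2+\log(|\mathcal E|/a^2)\big)$.

***Proof:*** On a step without collisions, $p'=\hat p$. By (3), from any configuration,

$$\mathrm E[\Phi(k);\ \text{no collision before step }k]\le|\mathcal E|(1-a^2)^k.$$

This bounds the probability that the first collision occurs at step $k$. Let $L$ count the steps up to and including that collision, with $L=0$ if there is none. Then $\Pr(L>k)\le\min\{1,|\mathcal E|a^{-2}e^{-a^2k}\}$, so $\mathrm EL\le a^{-2}(2+\log(|\mathcal E|/a^2))$.

The time $T$ is a sum of such waiting times. One starts at step $0$, and one starts after each step with a collision. Their expected number is at most $1+B$, and the strong Markov property gives the claim. ■

## IV. Behavior of the ICLA

We begin with an informal explanation of the exponents, which is not used in the proofs. Near $p^{pc}$, sampling adds variance of order $a^2m$ per step to each $mp_{ir}$. On a graph with an odd cycle, collisions remove deviations at rate $a/m$, leaving variance of order $am^2$.

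On a bipartite graph, an isolated collision removes equal amounts of a channel from the two sides. An imbalance between the sides is corrected only when three connected cells choose the same channel. This gives the slower rate $a/m^2$ and variance of order $am^3$. In both cases, the behavior changes when the variance reaches order one.

### A. Settling on an Arbitrary Graph

**Theorem 1.** Let $G$ be any graph, let $0<a<1$, and let $m\ge1+16\nu/\sqrt a$. From every initial configuration,

$$\Pr(T>k)\le\frac{8|\mathcal E|}a\exp(-a^{3/2}k/8).$$

Hence $\mathrm ET=O(a^{-3/2}\log(n/a))$, with an absolute constant.

***Proof:*** We show that the sum of $p_{ir}p_{jr}/(p_{ir}+p_{jr}+\sqrt a)$ over edges and channels contracts in expectation. See Appendix A. ■

### B. Settling on a Bipartite Graph

**Theorem 2.** The following hold from every initial configuration.

1. For each bipartite graph $G$ there is a constant $C$ such that, if $a$ is small enough and $m\ge Ca^{-1/3}$, the expected total number of collisions is at most $Ca^{-4/3}$. Hence $\mathrm ET=O(a^{-10/3}\log(1/a))$.
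2. If $G$ is a single edge, $a\le1/2$ and $m\ge2$, the expected total number of collisions is at most $4a^{-3}$. Hence $\mathrm ET=O(a^{-5}\log(1/a))$.

***Proof:*** We follow each channel's imbalance between the two sides. It plays the role of the density difference in two-species annihilation [13]. See Appendix B. ■

### C. Persistence of Pure-Chance Behavior

Close to the thresholds, some channels may stray far from $p^{pc}$ within polynomial time. We therefore control the worst channel loosely and the average channel tightly. This requires two lemmas. The first is a standard drift estimate of the kind given by Hajek [9].

**Lemma 3.** Let $W$ be an adapted process with $W(0)\le0$, let $\zeta$ be a stopping time, and let $\theta,\rho>0$. Suppose that at each step $k<\zeta$ we have $\theta|\Delta W|\le1$, and

$$\mathrm E_k\Delta W+\theta\,\mathrm E_k(\Delta W)^2\le0\quad\text{whenever }W\ge0.$$

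Then $\Pr(W(k)\ge\rho\text{ for some }k\le\min\{N,\zeta\})\le(1+3N)e^{-\theta\rho}$.

***Proof:*** Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathrm E_ke^{\theta W'}\le e^{\theta W}$ when $W\ge0$. When $W<0$, we have $e^{\theta W'}\le e$. Thus $e^{\theta W(\min\{k,\zeta\})}+3(N-k)$ is a nonnegative supermartingale for $k\le N$, and the maximal inequality applies. ■

**Definition 4.** Fix $h\in(0,1)$ and put $M=m^{1/20}$. Nonnegative numbers $H_1,\dots,H_m$ are *confined* if $\max_rH_r\le M$ and $\langle H^2\rangle\le3h^2$.

**Lemma 4.** Let $m\to\infty$, with $h$ fixed and $N\le m^{O(1)}$. Let $\lambda,\xi,J$ be positive numbers tending to zero, with $J^2\le\lambda m^{3/2}$. Let $\ell$ be a function with $1\le\ell(x)\le1+x$. Let $H_1,\dots,H_m$ be nonnegative adapted processes starting at zero, and let $\zeta$ be a stopping time. Suppose that at each step $k<\zeta$ the $H_r$ are confined, $\sum_r|\Delta H_r|\le J$, and

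$$\mathrm E_k\Delta H_r\le-\lambda\ell(H_r),\qquad \mathrm E_k(\Delta H_r)^2\le\xi\lambda\ell(H_r)(1+H_r)\qquad\text{whenever }H_r\ge h/2.\tag{5}$$

Then, with probability $1-o(1)$, the $H_r$ are confined at every $k\le\min\{N,\zeta\}$.

***Proof:*** Lemma 3 controls the maximum. For the average we use a time-dependent test function, a device familiar from subgeometric drift theory [10]. See Appendix C. ■

**Theorem 3.** Fix a connected graph with $n\ge3$. Put $q=3$ if it is bipartite and $q=2$ otherwise. Start the ICLA at $p^{pc}$, and let $(a,m)$ run through any sequence with $m\ge2$ and $am^q\to0$. For all fixed $A\ge1$ and $\gamma>0$, with probability tending to one,

$$|m\,p_i(k)\cdot p_j(k)-1|\le\gamma\quad\text{for all edges }\{i,j\}\text{ and all }k\le2a^{-A}.\tag{6}$$

Moreover, $\Pr(T>a^{-A})\to1$.

***Proof:*** Statement (6) is proved in Appendix D. Take $\gamma=1/2$. While its inequality holds, each step has a collision with probability at least $1/(2m)$. If $T\le a^{-A}$, no step between $a^{-A}$ and $2a^{-A}$ has one. Hence

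$$\Pr(T\le a^{-A})\le o(1)+\Big(1-\frac1{2m}\Big)^{a^{-A}-1},$$

which tends to zero because $am\to0$. ■

Thus, below the threshold, every edge keeps essentially its pure-chance collision probability $1/m$ for longer than any fixed power of $1/a$.

### D. The Channel Number

The upper and lower bounds combine to give the main result.

**Theorem 4.** Fix a connected graph $G$ with at least two cells, and fix $A\ge6$. For all sufficiently small $a$,

$$m_A(G,a)=\begin{cases}2,&G\text{ is a single edge},\\ \Theta(a^{-1/3}),&G\text{ is bipartite and }n\ge3,\\ \Theta(a^{-1/2}),&G\text{ contains an odd cycle},\end{cases}$$

with constants depending only on $G$ and $A$.

***Proof:*** Theorems 1 and 2 give the upper bounds, since their time bounds are $o(a^{-6})$. Suppose that $n\ge3$ and that $a\,m_A(G,a)^q\to0$ along some sequence. Theorem 3, applied with $A+1$, gives $\mathrm ET\ge(1-o(1))a^{-A-1}$ along that sequence. This contradicts Definition 3. ■

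## V. Case Study: A Single Collision Domain

Theorem 4 keeps the graph fixed. To test the joint dependence on $\nu$ and $a$ in Theorem 1, consider $n$ transmitters that all interfere with one another.

**Theorem 5.** There is an absolute constant $c>0$ such that, on the complete graph with $n\ge1000$ cells, for $m\ge100n$ and $0<a<1$, the ICLA started at $p^{pc}$ satisfies

$$\mathrm ET\ge c\,m^{-4}\exp\Big(\frac{c\,n^2}{am^2}\Big).$$

***Proof:*** We show that each channel keeps total probability of order $n/m$, and that no cell acquires a large share of it. See Appendix E. ■

For example, let $a$ be a fixed inverse power of $n$. Then $\lceil16n/\sqrt a\rceil$ channels give expected settling time polynomial in $n$. For large $n$, any $m$ between $100n$ and $n/(\sqrt a\log n)$ gives expected time at least $\exp(c\log^2n)$.

## VI. Conclusion

Under the collision rule, the number of channels that an $L_{RP}$ ICLA needs for polynomial settling time is governed by its learning rate. On a fixed connected graph only three exponents occur, namely $0$, $1/3$ and $1/2$. The same thresholds show how small the learning rate must be for the ODE to predict the collision rate over polynomially long periods.

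We have not determined the sharp constants. The dependence on $n$ for growing bipartite graphs, such as grids, also remains open, although Theorem 1 gives an upper bound that holds at every size.

## Appendix A.

***Proof of Theorem 1:*** Put $s=\sqrt a$ and

$$f(x,y)=\frac{xy}{x+y+s},\qquad \Psi=\sum_{\{i,j\}\in\mathcal E}\sum_rf(p_{ir},p_{jr}).$$

The function $f$ is nondecreasing in each variable, and $\Psi\le\min\{|\mathcal E|,\Phi/s\}$. If $x'\ge x$ and $y'\ge y$, then $f(x',y')-f(x,y)\le(x'y'-xy)/s$. So (4) gives

$$\mathrm E_k\Psi'\le\sum_{\{i,j\}\in\mathcal E}\sum_r\mathrm E_kf(\hat p_{ir},\hat p_{jr})+\frac{2\nu s}{m-1}\Phi.\tag{7}$$

Fix an edge and a channel. Write

$$x=p_{ir},\quad y=p_{jr},\quad \sigma=x+y,\quad \tau=\sigma-2xy,\quad R=\sigma+s,\quad R_0=b\sigma+s,\quad R_1=R_0+a.$$

We have $X_{ir}\le\mathbf 1\{\alpha_i=r\ne\alpha_j\}$, and likewise for $j$. By monotonicity,

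$$\mathrm E_kf(\hat p_{ir},\hat p_{jr})\le x(1-y)f(bx+a,by)+y(1-x)f(bx,by+a)+(1-\tau)f(bx,by)=xy\,\Gamma,$$

where

$$\Gamma=\frac{b^2\tau+ab(2-\sigma)}{R_1}+\frac{b^2(1-\tau)}{R_0}.$$

The identities $1/R_0-1/R_1=a/(R_0R_1)$, $1/R_0-1/R=a\sigma/(RR_0)$ and $b^2+2ab=1-a^2$ give

$$\frac{R_0R_1}a\Big(\Gamma-\frac1R\Big)=\frac{\sigma R_1}R-aR_1-2ab-b^2\tau-b\sigma R_0.$$

Substitute $R_1=R+a(1-\sigma)$ in the first term, and use $\tau\ge\sigma-\sigma^2/2$. The right side is then at most

$$-ab-\frac{as(1+s)}R-\frac{b^2\sigma^2}2-b\sigma s.$$

Since $R\le2(1+s)$ and $s\ge a$, the first two terms sum to at most $-a/2=-s^2/2$. The whole expression is therefore at most $-R_0^2/2$. As $R_1\le2R_0$, we obtain $\Gamma\le1/R-a/4$.

Now (7) and the assumption on $m$ yield

$$\mathrm E_k\Delta\Psi\le-\frac a4\Phi+\frac a8\Phi=-\frac a8\Phi\le-\frac{a^{3/2}}8\Psi.$$

Consequently,

$$\Pr(T>k)\le\sum_{t\ge k}\mathrm E\Phi(t)\le\frac8a\mathrm E\Psi(k)\le\frac{8|\mathcal E|}ae^{-a^{3/2}k/8}.\qquad■$$

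## Appendix B.

***Proof of Theorem 2, part 1:*** Let $\chi_i=\pm1$ according to the side of cell $i$. Put $s=a^{1/3}$, and assume that $a$ is small and $m\ge2n/s$. Define

$$Z_r=\sum_i\chi_ip_{ir},\qquad \Lambda=\sum_{r:\,\sigma_r\le2s}\sigma_r,\qquad \Omega_r=\sum_i\ \sum_{j<l,\ j,l\sim i}p_{ir}p_{jr}p_{lr},\qquad\Omega=\sum_r\Omega_r.$$

We prove three drift inequalities and combine them.

*Step 1.* Since $d_{ir}\ge p_{lr}$ for every $l\sim i$, we have $\sum_i\sum_{j\sim i}p_{ir}p_{jr}d_{ir}\ge\Omega_r/\nu$. By (3) and (4),

$$\mathrm E_k\Delta\Phi\le-ca\Omega+CaD/m.\tag{8}$$

*Step 2.* Bipartiteness gives $\sum_i\chi_ip_{ir}\sum_{j\sim i}p_{jr}=0$. The Bonferroni inequalities for $d_{ir}$ then give $|\sum_i\chi_ip_{ir}d_{ir}|\le\Omega_r$. By (2), $\sum_r|\mathrm E_k\Delta Z_r|\le4a\Omega$.

Suppose that $\sigma_r\le2s$. Exactly one cell chooses $r$ with probability at least $\sigma_r(1-\sigma_r)\ge\sigma_r/2$. On that event,

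$$|\Delta Z_r|\ge a\Big(1-\frac n{m-1}-2s\Big)\ge\frac a2.$$

Also $|Z_r|,|Z_r'|\le3s$, and the convex function $\sqrt{z^2+s^2}$ has second derivative at least $c/s$ on $[-3s,3s]$. Its first derivative is bounded by one everywhere. Thus $U=\sum_r\sqrt{Z_r^2+s^2}$ satisfies

$$\mathrm E_k\Delta U\ge-4a\Omega+ca^2\Lambda/s=-4a\Omega+cas^2\Lambda.\tag{9}$$

*Step 3.* Let $W=\sum_r(s-\sigma_r)_+^2/(2s)$. A channel with $\sigma_r>2s$ contributes zero both before and after the step, because $\sigma_r'\ge b\sigma_r$. By (2) and $d_{ir}\le\sigma_r$,

$$\mathrm E_k\Delta\sigma_r\ge aD/m-2a\sigma_r^2,\qquad \mathrm E_k(\Delta\sigma_r)^2\le na^2(2\sigma_r+4D/m^2).$$

Moreover, $\sum_r(1-\sigma_r/s)_+\ge m-n/s\ge m/2$. Taylor's inequality gives

$$\mathrm E_k\Delta W\le-\frac{aD}2+2as\Lambda+\frac{na^2\Lambda}s+\frac{2na^2D}{ms}\le-\frac{aD}4+Cas\Lambda.\tag{10}$$

Now put $\Psi=W-C_1U/s+C_2\Phi/s$. Choose $C_1$ large enough that (9) cancels the $\Lambda$ term in (10). Then choose $C_2$ large enough that (8) cancels the resulting $\Omega$ term. We obtain

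$$\mathrm E_k\Delta\Psi\le-\frac{aD}4+\frac{CaD}{ms}\le-\frac{aD}8$$

once $ms$ exceeds a constant.

The summands of $W$ and $U$ are 1-Lipschitz, and $\sum_r|Z_r|\le\sum_r\sigma_r=n$. Hence $\Psi$ ranges over an interval of length $O(1/s)$. Summing over $k$ gives $\sum_k\mathrm E\Phi(k)\le C/(as)=Ca^{-4/3}$. Lemma 2 gives the time bound. ■

***Proof of Theorem 2, part 2:*** Let $e_r$ be the $r$th unit vector, and let $v=1-\|p_1\|_2^2$. Whether or not a collision occurs, $Y_1-Y_2=e_{\alpha_1}-e_{\alpha_2}$. So $p_1-p_2$ is a martingale, and $\mathrm E_k\Delta\|p_1-p_2\|_2^2\ge a^2v$. Since the squared norm is at most $2$, we get $\sum_k\mathrm Ev(k)\le2/a^2$.

Expanding (1) shows that $v'\ge2ab(1-p_1\cdot Y_1)$. After a collision on channel $r$ we have $Y_{1r}=0$, so $1-p_1\cdot Y_1\ge p_{1r}$. Therefore

$$\mathrm E_kv'\ge2ab\sum_rp_{1r}^2p_{2r}\ge2ab(\Phi-v).$$

It follows that $\sum_k\mathrm E\Phi(k)\le(2/a^2)(1+1/(2ab))\le4/a^3$. Lemma 2 again gives the time bound. ■

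## Appendix C.

***Proof of Lemma 4:*** *The maximum.* Let $W=\log((1+H_r)/2)$. Once $J\le1/2$,

$$\Delta W\le\frac{\Delta H_r}{1+H_r},\qquad|\Delta W|\le\frac{2|\Delta H_r|}{1+H_r}.$$

By (5), Lemma 3 applies with $\theta=\min\{1/(4\xi),1/(2J)\}$, which tends to infinity. Some $H_r$ exceeds $M$ by time $\min\{N,\zeta\}$ with probability at most $m(1+3N)(M/2)^{-\theta}=o(1)$.

*The average.* For $t\ge1$ define

$$\varphi(H,t)=\frac{z^4}{(z+t)^2},\qquad z=(H-h)_+.$$

Differentiation gives

$$0\le-\varphi_t\le\frac{2z^3}{(z+t)^2}\le\varphi_H\le4z,\qquad\varphi_{HH}\le\frac{12z^2}{(z+t)^2}.\tag{11}$$

Fix $k_1\le N$, and put

$$k_0=\max\{0,\,k_1-\lceil2M^3/\lambda\rceil\},\qquad t_k=1+\frac{\lambda(k_1-k)}2,\qquad F_k=\langle\varphi(H(k),t_k)\rangle.$$

Consider a step with $k_0\le k<\min\{k_1,\zeta\}$, and write $t=t_{k+1}$. If $H_r<h/2$, channel $r$ contributes zero to both $F_k$ and $F_{k+1}$, since eventually $J<h/2$. Otherwise (5), (11) and Taylor's theorem give

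$$\mathrm E_k\varphi(H_r',t)-\varphi(H_r,t_k)\le\frac{\lambda\ell(H_r)}{(z+t)^2}\big[-z^3+6\xi(z+1)^2(z+2)\big].$$

For $z\ge1$, this is nonpositive once $\xi\le1/72$. For $z\le1$, it is at most $216\xi\lambda/t^2$. Since $\sum_{k<k_1}\lambda/t_{k+1}^2\le\lambda+2$, the total drift of $F$ is at most $O(\xi)$.

By (11), the martingale increments of $F$, stopped at $\zeta$, are at most $16MJ/m$ in absolute value. There are at most $3M^3/\lambda$ of them. The sum $S$ of the squared bounds therefore satisfies

$$S=O\Big(\frac{M^5J^2}{\lambda m^2}\Big)=O(m^{-1/4}).$$

By Azuma's inequality, the martingale part exceeds $x$ with probability at most $e^{-x^2/(2S)}$. With $x=m^{-1/10}$, this is at most $\exp(-cm^{1/20})$, which permits a union bound over $k_1\le N$.

If $k_1\le\zeta$, then either $k_0=0$ and $F_{k_0}=0$, or $F_{k_0}\le M^4/M^6$. Hence, with probability $1-o(1)$, we have $\langle\varphi(H(k_1),1)\rangle=o(1)$ uniformly over $k_1\le\min\{N,\zeta\}$. Finally, $z^2\le4\varphi(H,1)+2\sqrt{\varphi(H,1)}$, so $\langle z^2\rangle=o(1)$. Thus $\langle H^2\rangle\le2h^2+2\langle z^2\rangle\le3h^2$. ■

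## Appendix D.

***Proof of (6):*** Put $N=\lceil2a^{-A}\rceil$, $\kappa=a/(m-1)$, $y_{ir}=mp_{ir}$ and $u_{ir}=y_{ir}-1$. Then

$$\langle u_i\rangle=0,\qquad m\,p_i\cdot p_j=\langle y_iy_j\rangle=1+\langle u_iu_j\rangle.$$

For the vector $y_r=(y_{ir})_i$ of one channel, Lemma 1 gives

$$\mathrm E_k\Delta y_{ir}=\kappa\big(\langle g_i\rangle-g_i(y_r)\big),\qquad g_i(y)=my_i\Big(1-\prod_{j\sim i}(1-y_j/m)\Big),\tag{12}$$

$$\sum_r|\Delta y_{ir}|\le2am,\qquad\mathrm E_k(\Delta y_{ir})^2\le4\kappa am^2(y_{ir}+1/m).\tag{13}$$

We omit the index $r$ when a single channel is under discussion. By passing to subsequences, it suffices to treat the three cases below.

### Case 1: $m\le a^{-1/7}$

Let $\pi_i=(1-1/m)^{\nu_i-1}$ and $\mu_i=\sum_{t=0}^{\nu_i-1}(1-1/m)^{-t}$. Then $2^{-\nu}\le\pi_i\le1$ and $\mu_i\ge\nu_i+(\nu_i-1)/m$. Uniformly in $m$, for $\|u\|\le1$,

$$g_i(\mathbf 1+u)=g_i(\mathbf 1)+\pi_i\Big(\mu_iu_i+\sum_{j\sim i}u_j\Big)+O(\|u\|^2).$$

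The graph is connected and has a cell of degree at least two. Therefore

$$\sum_iu_i\Big(\mu_iu_i+\sum_{j\sim i}u_j\Big)\ge\sum_{\{i,j\}\in\mathcal E}(u_i+u_j)^2+\frac1m\sum_i(\nu_i-1)u_i^2\ge\frac cm\|u\|^2.$$

Let $Q=\sum_{i,r}u_{ir}^2/\pi_i$. Because $\langle u_i\rangle=0$, we may replace $\langle g_i\rangle$ by $g_i(\mathbf 1)$ when computing the drift of $Q$. For $Q\le1$ this gives

$$\mathrm E_k\Delta Q\le-\kappa\big(cQ/m-CQ^{3/2}\big)+Ca^2m^2.$$

The same computation, without the last term, shows that $p^{pc}$ is locally asymptotically stable for the ODE.

Put $\rho=c_1/m^2$ for a small constant $c_1$, and let $\zeta$ be the first time that $Q\ge2\rho$. Before $\zeta$, (13) gives $|\Delta Q|\le Ca$. Since $am^6\to0$, the drift is at most $-cc_1a/m^4$ whenever $\rho\le Q<2\rho$.

Lemma 3 therefore applies to $Q-\rho$ with $\theta=c_2/(am^4)$, for a small constant $c_2$. As $\theta\rho\ge c_1c_2a^{-1/7}$, we get $\Pr(\zeta\le N)\to0$. This proves (6) when $c_1\le\gamma$.

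### Conventions for Cases 2 and 3

From now on $m>a^{-1/7}$, so $m\to\infty$ and $N\le m^{O(1)}$. Put $\varepsilon=am^q\to0$. We fix a small $h$, depending on $G$ and $\gamma$, and then pass to the limit. The constants in $c$, $C$ and $O(\cdot)$ do not depend on $h$. When all $y_i\le CM$,

$$g_i(y)=\sum_{j\sim i}y_iy_j-\frac1m\sum_{j<l,\ j,l\sim i}y_iy_jy_l+O(M^4/m^2)=\sum_{j\sim i}y_iy_j+o(1).\tag{14}$$

### Case 2: $m>a^{-1/7}$ and $G$ has an odd cycle

We use a regularized form of the entropy function of mass-action kinetics [11]. Put

$$w_{ir}=\frac{my_{ir}+1}{m+1},\qquad f(w)=w\log w-w+1,\qquad H_r=\sum_if(w_{ir}).$$

Then $1/(m+1)\le w_i\le m$ and $\langle w_i\rangle=1$. By (13), $|\Delta w_i|\le w_i/2$ and $\mathrm E_k(\Delta w_i)^2\le4\kappa\varepsilon w_i$. We also use the elementary bounds

$$(w-1)^2\le C\big(f(w)+f(w)^2\big),\qquad w(1+|\log w|)^2\le C\big(1+f(w)\big)\log\big(e+f(w)\big).\tag{15}$$

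Let $\zeta$ be the first time that the $H_r$ are not confined. Before $\zeta$, (15) gives $w_i\le CM$ and $\langle(w_i-1)^2\rangle\le Ch$. Hence $\langle w_iw_j\rangle=1+O(h)$, and also $\langle y_iy_j\rangle=1+O(h)$. It remains to show that $\Pr(\zeta\le N)\to0$.

Write $\kappa_1=\kappa m/(m+1)$. Before $\zeta$, (12) and (14) give

$$\mathrm E_k\Delta w_i=\kappa_1\Big[\sum_{j\sim i}(1-w_iw_j)+O(h)\Big].$$

Let $L=\max_i|\log w_i|$. Since $f(w')-f(w)\le\Delta w\log w+(\Delta w)^2/w$,

$$\mathrm E_k\Delta H\le\kappa_1\Big[-\sum_{\{i,j\}\in\mathcal E}(w_iw_j-1)\log(w_iw_j)+ChL+C\varepsilon\Big].\tag{16}$$

On a connected graph with an odd cycle, the linear map $x\mapsto(x_i+x_j)_{\{i,j\}\in\mathcal E}$ is injective. So some edge has $|\log(w_iw_j)|\ge cL$. Since $(e^t-1)t\ge\frac12\min\{t^2,|t|\}$, the sum in (16) is at least $cL\min\{L,1\}$.

Suppose that $H\ge h/2$. Then $L\ge c\sqrt h$, because $H\le CL^2$ when $L\le1$. For small $h$, (16) is therefore at most $-c\kappa\sqrt h\,L$. Also $H\le ne^{2L}$, so $\log(e+H)\le CL/\sqrt h$. We conclude that

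$$\mathrm E_k\Delta H\le-ch\kappa\log(e+H).$$

Next, $|\Delta H|\le\sum_i|\Delta w_i|(1+|\log w_i|)$. By (13) and (15),

$$\mathrm E_k(\Delta H)^2\le C\kappa\varepsilon(1+H)\log(e+H),\qquad\sum_r|\Delta H_r|\le Cam\log m.$$

Take $\ell(H)=\log(e+H)$, $\lambda=ch\kappa$, $\xi=C\varepsilon/h$ and $J=Cam\log m$. Then $J^2/\lambda=O(\varepsilon m\log^2m/h)$, which is eventually at most $m^{3/2}$. Lemma 4 gives $\Pr(\zeta\le N)\to0$.

### Case 3: $m>a^{-1/7}$ and $G$ is bipartite

Let $\chi_i=\pm1$ mark the two sides. Put $\eta=h^{3/2}$ and

$$\psi_{ir}=\chi_i\log y_{ir},\qquad Z_r=\sum_i\chi_iu_{ir},\qquad H_r=|Z_r|,\qquad\omega(i,j)=1-\nu^{-\operatorname{dist}(i,j)}.$$

Let $\zeta$ be the first time at which either the $H_r$ are not confined or one of the following inequalities fails:

$$\psi_{ir}-\psi_{jr}\le\eta\,\omega(i,j)\qquad\text{for all }i,j,r.\tag{17}$$

*The state before $\zeta$.* For each channel, define $t$ by $\sum_i\chi_i(e^{\chi_it}-1)=Z$. Each summand increases with $t$, so $t$ lies between the smallest and largest $\psi_i$. It has the sign of $Z$. By (17), and because both sides of the graph are nonempty,

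$$y_i=e^{\chi_it}(1+O(\eta)),\qquad e^{|t|}-1\le H\le n(e^{|t|}-1).\tag{18}$$

Thus $1/(CM)\le y_i\le CM$ and $|u_i|\le C(H+\eta)$. Confinement gives $\langle y_iy_j\rangle=1+O(h^2)$. Again, it remains to show that $\Pr(\zeta\le N)\to0$.

*Persistence of (17).* We use a two-point comparison with a concave function of distance, as in the Ishii–Lions method [12]. For $l\sim i$ we have $y_iy_l=1+\chi_i(\psi_i-\psi_l)+O(\eta^2)$. Also $|\Delta y_i|/y_i\le CamM=o(1)$ and $am^2\le1/m$. Expanding the logarithm and using (12)–(14), we get

$$\mathrm E_k\Delta\psi_i=\frac\kappa{y_i}\Big[\sum_{l\sim i}(\psi_l-\psi_i)+O(h^2)\Big],\qquad\mathrm E_k(\Delta\psi_i)^2\le\frac{C\kappa}{my_i}.\tag{19}$$

Let $i\ne j$ be at distance $d$. One neighbor of $i$ is at distance $d-1$ from $j$, and the others are at distance at most $d+1$. Since $\nu\ge2$,

$$\sum_{l\sim i}\big(\omega(l,j)-\omega(i,j)\big)\le-(\nu-1)\nu^{-d}+(\nu-1)^2\nu^{-d-1}\le-\nu^{-n}.$$

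Put $\rho=\eta\nu^{-n-1}/2$ and $W=\psi_i-\psi_j-\eta\omega(i,j)+\rho$, so that $W(0)<0$. If $W\ge0$ before $\zeta$, then (17) gives

$$\psi_l-\psi_i\le\eta\big(\omega(l,j)-\omega(i,j)\big)+\rho.$$

Hence $\sum_{l\sim i}(\psi_l-\psi_i)\le-\eta\nu^{-n}/2$. Symmetrically, $\sum_{l\sim j}(\psi_l-\psi_j)\ge\eta\nu^{-n}/2$. For small $h$, these terms dominate the error $O(h^2)$ in (19). Therefore

$$\mathrm E_k\Delta W\le-c\eta\kappa\Big(\frac1{y_i}+\frac1{y_j}\Big),\qquad\mathrm E_k(\Delta W)^2\le\frac{C\kappa}m\Big(\frac1{y_i}+\frac1{y_j}\Big).$$

Since $|\Delta W|\le CamM$, Lemma 3 applies with $\theta=\sqrt m$. So (17) fails by time $\min\{N,\zeta\}$ with probability at most $n^2m(1+3N)e^{-\rho\sqrt m}=o(1)$.

*Persistence of confinement.* The quadratic terms of (14) cancel in $\sum_i\chi_ig_i$. Hence

$$\mathrm E_k\Delta Z_r=\frac\kappa m\big(\Gamma_r-\langle\Gamma\rangle+o(1)\big),\qquad\Gamma_r=\sum_i\chi_i\sum_{j<l,\ j,l\sim i}y_{ir}y_{jr}y_{lr}.$$

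Let $B_\pm=\sum_{i:\chi_i=\pm1}\binom{\nu_i}2$. Then $B_++B_-\ge1$, because $G$ is connected and $n\ge3$. By (18),

$$\Gamma_r=B_+e^{-t_r}(1+O(\eta))-B_-e^{t_r}(1+O(\eta)).$$

Since $\langle y_i\rangle=1$, (18) also gives $\langle e^{\pm t}\rangle=1+O(\eta)$. Thus $\langle\Gamma\rangle=B_+-B_-+O(\eta)$.

If $Z_r\ge h/2$, then $t_r\ge t_0:=\log(1+h/(2n))$. For small $h$,

$$\Gamma_r\le B_+e^{-t_0}(1+C\eta)-B_-e^{t_0}(1-C\eta)\le\langle\Gamma\rangle-ch.$$

The case $Z_r\le-h/2$ is symmetric. As $|\Delta Z_r|=o(1)$, the sign of $Z_r$ cannot change in one step when $H_r\ge h/2$. In that situation, using (13) for the second moment,

$$\mathrm E_k\Delta H_r\le-\frac{ch\kappa}m,\qquad\mathrm E_k(\Delta H_r)^2\le C\kappa am^2(1+H_r)=C\varepsilon\frac\kappa m(1+H_r).$$

Take $\ell=1$, $\lambda=ch\kappa/m$, $\xi=C\varepsilon/h$ and $J=2nam$. Then $J^2/\lambda=O(\varepsilon m/h)$, so Lemma 4 applies.

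With probability $1-o(1)$, both (17) and confinement therefore hold through time $\min\{N,\zeta\}$. On this event $\zeta>N$. ■

## Appendix E.

***Proof of Theorem 5:*** All constants in this proof are absolute. Put $\delta=n/m\le1/100$. Let $\zeta$ be the first time that one of the following fails:

$$\delta/2\le\sigma_r\le2\delta,\qquad p_{ir}\le\delta/100\qquad\text{for all }i,r.$$

Before $\zeta$,

$$0.9\sigma_r\le1-e^{-(\sigma_r-p_{ir})}\le d_{ir}\le\sigma_r.$$

Hence $0.45\delta\le D_i\le2\delta$, and $R_r=\sum_ip_{ir}d_{ir}$ lies between $0.9\sigma_r^2$ and $\sigma_r^2$. Since $\langle\sigma\rangle=\delta$, we have $0.9\delta^2\le\langle R\rangle\le2\delta^2$. By (2), $\mathrm E_k\Delta\sigma_r=\frac{am}{m-1}(\langle R\rangle-R_r)$. We obtain three drift bounds:

- If $\sigma_r\ge1.6\delta$, then $\mathrm E_k\Delta\sigma_r\le-0.3a\delta^2$.
- If $\sigma_r\le0.75\delta$, then $\mathrm E_k\Delta\sigma_r\ge0.3a\delta^2$.
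- If $p_{ir}\ge\delta/200$, then $\mathrm E_k\Delta p_{ir}\le\frac{am}{m-1}\delta^2\big(\frac2n-\frac{0.45}{200}\big)\le-ca\delta^2$.

At most one cell succeeds on a given channel. Thus $\sum_iX_{ir}$ is an indicator with mean at most $\sigma_r$, and $\sum_iY_{ir}\le\sum_iX_{ir}+2\delta$. It follows that $|\Delta\sigma_r|\le2a$ and $\mathrm E_k(\Delta\sigma_r)^2\le Ca^2\delta$. By Lemma 1, $\Delta p_{ir}$ satisfies the same bounds.

Apply Lemma 3 to $\sigma_r-1.6\delta$, to $0.75\delta-\sigma_r$ and to $p_{ir}-\delta/200$, with $\theta=c\delta/a$ and $\rho=\delta/200$. This gives $\Pr(\zeta\le2N)\le Cm^2Ne^{-c\delta^2/a}$ for every integer $N\ge1$. Before $\zeta$, each step has a collision with probability at least $0.45\delta$. Therefore

$$\Pr(T\le N)\le Cm^2Ne^{-c\delta^2/a}+e^{-0.45\delta N}.$$

Take $N=\lfloor e^{c\delta^2/a}/(4Cm^2)\rfloor$. If $N\ge m$, the right side is at most $1/2$, so $\mathrm ET\ge N/2$ and the theorem follows. If $N<m$, then $e^{c\delta^2/a}\le4Cm^3$. In that case the theorem follows from $\mathrm ET\ge\Pr(\text{collision at step }0)\ge1/m$. ■
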